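# Strong bi-metric regularity at local minimizers of affine optimal control problems with polyhedral control sets: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems that are affine in the control, with $C^2$ data, fixed final time, a compact polyhedral control set, and terminal equality and inequality constraints. We give a necessary and sufficient condition for a normal extremal to be both locally optimal in $L^1$ and a point of strong bi-metric regularity of the optimality mapping. The latter property means that the disturbed optimality system has a locally unique solution, which is Lipschitz continuous in the disturbance. No structure of the reference control is presupposed, any number of controls may switch simultaneously, and the controlled vector fields need not commute. The condition has two parts. The first excludes sliding motions on the faces of the control set that minimize the Hamiltonian. The second requires linear independence of the active constraints and strong second-order positivity for each of the finitely many ways in which the switchings can split. An example has a Lipschitz stable solution with an unstable switching structure.

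**Key words:** optimal control, affine problems, bang-bang control, simultaneous switchings, bi-metric regularity, Lipschitz stability

**AMS subject classifications:** 49K40, 49K15, 49K30, 49J53

## 1 Introduction

We consider the problem

$$\min\Big\{J(u):=\varphi(x(T))+\int_0^T g(t,x(t),u(t))\,dt\Big\}\tag{1}$$

subject to

$$\dot x=f(t,x,u),\qquad x(0)=x^0,\qquad u(t)\in U,\tag{2}$$

$$\psi_i(x(T))=0\quad(1\le i\le k_0),\qquad \psi_i(x(T))\le0\quad(k_0<i\le k).\tag{3}$$

Here $x(t)\in\mathbb R^n$, the time $T$ is fixed, the controls are measurable, $U\subset\mathbb R^m$ is a compact convex polyhedron, and

$$f(t,x,u)=a(t,x)+B(t,x)u,\qquad g(t,x,u)=g_0(t,x)+\langle g_1(t,x),u\rangle.\tag{4}$$

The case $k=0$ is that of a free end state. Local optimality always refers to the $L^1$-distance between controls.

The Pontryagin principle in normal form is a generalized equation $0\in\mathcal F(y)$ for the state, the control, the adjoint function and the multiplier. For $k=0$, Osmolovskii and Veliov [11] gave a sufficient condition for strong metric sub-regularity of $\mathcal F$. That property bounds the distance from a solution of $z\in\mathcal F(y)$ to the reference solution. It does not assert that disturbed solutions exist or are unique, and it does not compare two of them. These questions are covered by a notion that originates in [15, 14] and uses two norms for the disturbances.

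**Definition 1.1** *Let $(\mathcal Y,d)$ be a metric space, and let $\mathcal Z$ be a linear space with a norm $\|\cdot\|$ and a stronger norm $\|\cdot\|_*$. A mapping $\mathcal F:\mathcal Y\rightrightarrows\mathcal Z$ with $0\in\mathcal F(\hat y)$ is* strongly bi-metrically regular (Sbi-MR) *at $\hat y$ if there are $\alpha,\beta,L>0$ with the following property. For $\|z\|_*\le\alpha$ the inclusion $z\in\mathcal F(y)$ has exactly one solution $y(z)$ with $d(y(z),\hat y)\le\beta$, and any two of these solutions satisfy*

$$d(y(z),y(z'))\le L\|z-z'\|.$$

In nonlinear programming the corresponding question has a classical answer. A KKT point is strongly regular and locally optimal if and only if the gradients of the active constraints are independent and the strong second-order sufficient condition holds [16, 3, 5]. Our aim is to obtain an answer of the same kind for problem (1)–(4).

Sufficient conditions for Sbi-MR with free end state are known for linear systems [15], linear-quadratic problems [14] and nonlinear affine problems [4]; see also the survey [9]. The result of [4] requires a growth inequality of the type used in [11], together with symmetry of the matrix $H_{ux}B$ along the extremal, where $H$ is the Hamiltonian. This symmetry is a commutativity assumption.

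Another line of work starts from a given bang-bang structure. Optimality and stability for simple switchings are studied in [1, 6, 10], and one double switching is admitted in [7, 12, 13]. From the latter papers we take two ideas: a multiple switching should be resolved into ordered simple ones, and the resulting nonsmooth flow can be inverted by a topological argument. To our knowledge, the published results contain neither a necessary and sufficient condition for Sbi-MR nor a stability theorem for non-commuting switchings of arbitrary multiplicity.

Theorem 3.1 provides both, at local minimizers of problems with $C^2$ data. Its main new ingredient is a condition on each face of $U$ on which the Hamiltonian is minimal. Without commutativity, this condition cannot be read from the reference switching function. In Section 2 we show that it bounds the number of switchings of nearby extremals and leads to a finite family of *itineraries*. The theorem states that Sbi-MR together with local optimality is equivalent to this condition together with the two classical conditions for every itinerary. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats perturbations of the data and an example with a triple switching.

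## 2 Preliminary analysis

**Assumption (A).** The set $U$ is a compact convex polyhedron. The functions $a,B,g_0,g_1,\varphi,\psi$ are of class $C^2$.

We use the notation

$$H=g+\langle p,f\rangle,\qquad l(x,\lambda)=\varphi(x)+\langle\lambda,\psi(x)\rangle,\qquad \Lambda=\mathbb R^{k_0}\times\mathbb R_+^{k-k_0},$$

$$w=(x,p),\qquad X(t,w,u)=(f,-\nabla_xH),\qquad \sigma(t,w)=\nabla_uH.$$

For $s\in\mathbb R^m$, let $F(s)$ be the face of $U$ on which $\langle s,\cdot\rangle$ is minimal. Then $F(s')\subset F(s)$ for all $s'$ near $s$. Faces are nonempty, and a polyhedron counts as a face of itself. The letter $C$ denotes constants that may change from line to line.

For $y=(x,u,p,\lambda)$ and $z=(\xi,\pi,\chi,\nu,\mu,\rho)$, the inclusion $z\in\mathcal F(y)$ stands for

$$\dot w=X(t,w,u)+(\xi,\pi),\tag{5}$$

$$u(t)\in F\big(\sigma(t,w(t))+\rho(t)\big)\quad\text{a.e.},\tag{6}$$

$$x(0)=x^0+\chi,\qquad p(T)=\nabla_xl(x(T),\lambda)+\nu,\tag{7}$$

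$$\psi(x(T))-\mu\in N_\Lambda(\lambda),\tag{8}$$

where $N_\Lambda$ is the normal cone. The metric $d$ is induced by $\|x\|_{1,1}+\|u\|_1+\|p\|_{1,1}+|\lambda|$, with $\|\cdot\|_{1,1}$ the norm of $W^{1,1}$. The functions $\xi,\pi$ are essentially bounded, $\rho$ is Lipschitz, and

$$\|z\|=\|\xi\|_1+\|\pi\|_1+|\chi|+|\nu|+|\mu|+\|\rho\|_\infty,$$

$$\|z\|_*=\|\xi\|_\infty+\|\pi\|_\infty+|\chi|+|\nu|+|\mu|+\|\rho\|_\infty+\|\dot\rho\|_\infty.$$

A disturbance is *canonical* if all components other than $\mu$ and $\rho$ vanish. In that case (5)–(8) is the optimality system of the problem $\mathcal P(\mu,\rho)$, which has the cost $J(u)+\int_0^T\langle\rho,u\rangle\,dt$ and has $\psi-\mu$ in place of $\psi$.

We fix a solution $\hat y$ for $z=0$. A hat on a function indicates evaluation along $\hat y$. Inactive constraints in (3) play no role near $\hat y$, so **we delete them and assume that $\psi(\hat x(T))=0$.** Let $P$ be the coordinate projection in $\mathbb R^k$ onto the indices $i$ with $i\le k_0$ or $\hat\lambda_i>0$.

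### 2.1 Switching rates

The matrix $\sigma_wX_u=H_{ux}B-(H_{ux}B)^\top$ is skew-symmetric at every $(t,w)$. Denote its value along $\hat y$ by $W(t)$, and put

$$D(t,v):=\sigma_t(t,\hat w(t))+\hat\sigma_w(t)X(t,\hat w(t),v)=D(t,0)+W(t)v,$$

$$\kappa_t(v,v'):=\langle D(t,v),v-v'\rangle,\qquad F_t:=F(\hat\sigma(t)).$$

Thus $D(t,v)$ is the velocity that the switching function would have if the control value $v$ were applied at $(t,\hat w(t))$. It is Lipschitz in $t$, and $\dot{\hat\sigma}=D(t,\hat u)$. Since $W$ is skew-symmetric, $\kappa_t$ is affine in each argument and $\kappa_t(v,v')=-\kappa_t(v',v)$.

**Condition (B).** For every $t\in[0,T]$ and every face $G$ of $F_t$ with $\dim G\ge1$, there is no $v\in G$ such that $\kappa_t(v,\cdot)$ vanishes on $G$.

A point $v$ of the excluded kind would keep the switching function orthogonal to $G$, that is, it would produce a sliding motion. If $W=0$, then (B) says that $\langle\hat\sigma,e\rangle$ has a simple zero at $t$ for each edge direction $e$ of $F_t$. This is assumption (B') of [11] with exponent one, restricted to those edges.

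Fix $\tau\in[0,T]$ and write $\kappa=\kappa_\tau$. A vertex $G^+$ of a face $G$ of $F_\tau$ is a *sink* of $G$ if $\kappa(v,G^+)>0$ for all other $v\in G$. A vertex $G^-$ is a *source* if $\kappa(G^-,v)>0$ for all other $v\in G$. A face has at most one of each.

**Lemma 2.1** *Condition (B) holds at $\tau$ if and only if every face of $F_\tau$ has a sink. In that case every face also has a source.*

**Proof.** Since $\kappa(v,v)=0$, the minimax theorem gives $v^*\in G$ with $\kappa(\cdot,v^*)\ge0$ on $G$. The zero set of this function in $G$ is a face containing $v^*$. By (B) it equals $\{v^*\}$, so $v^*$ is a sink. The same argument for $-\kappa$ gives a source.

Conversely, suppose that $G$ has a sink and that $\kappa(v,\cdot)=0$ on $G$ for some $v\in G$. Then $v=G^+$, and hence $G=\{G^+\}$. Q.E.D.

So (B) at $\tau$ is a sign condition on finitely many numbers. Under (B) we direct every edge of $F_\tau$ from its source to its sink. Similar orientations of cubes occur in linear complementarity [17]. Directed cycles are possible, as Section 5 shows.

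An *$\eta$-arc at $\tau$* is a pair $(s,u)$ on an interval, with $s$ Lipschitz and $u$ measurable, such that

$$u(t)\in\operatorname*{Argmin}_{v\in F_\tau}\langle s(t),v\rangle,\qquad|\dot s(t)-D(\tau,u(t))|\le\eta\quad\text{a.e.}$$

Put $V(s,v)=\langle s,v\rangle-\min_{F_\tau}\langle s,\cdot\rangle$. Along an arc, the minimum has derivative $\langle\dot s,u\rangle$ almost everywhere. Therefore

$$\Big|\frac d{dt}V(s(t),v)+\kappa(u(t),v)\Big|\le\eta\,|u(t)-v|.\tag{9}$$

If $G$ has a sink, then $\kappa(v,G^+)\ge2\eta_0|v-G^+|$ on $G$ for some $\eta_0>0$, and similarly for a source. Along an $\eta_0$-arc whose control takes values in $G$, we thus have

$$\frac d{dt}V(s,G^+)\le-\eta_0|u-G^+|,\qquad\frac d{dt}V(s,G^-)\ge\eta_0|u-G^-|.\tag{10}$$

Each inequality requires only that the vertex appearing in it exists. Under (B) we choose one $\eta_0$ for all faces of $F_\tau$.

**Proposition 2.1** *Let (B) hold at $\tau$. There are constants $K$ and $C$ such that the following holds for $\eta_0$-arcs on compact intervals.*

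*(a) The control is piecewise constant, takes vertex values, and has at most $K$ jumps. If $G$ is the minimizing face at time $t$, the control equals $G^-$ just before $t$ and $G^+$ just after $t$.*

*(b) If two arcs have different constant controls on $[t',t'']$, then*

$$t''-t'\le C\min\{|s_1(t')-s_2(t')|,\ |s_1(t'')-s_2(t'')|\}.$$

**Proof.** Let $S$ be a set of vertices of $F_\tau$, and let $G$ be the smallest face containing $S$. The barycenter of $S$ lies in the relative interior of $G$, and $V(s,\cdot)$ is affine and nonnegative on $G$. Hence

$$\max_GV(s,\cdot)\le C\max_SV(s,\cdot)\qquad\text{for all }s.\tag{11}$$

(a) Let $G$ be the minimizing face at $t$. Near $t$ the control takes values in $G$, and $V(s(t),G^\pm)=0$. Since $V\ge0$, (10) gives $u=G^+$ to the right of $t$ and $u=G^-$ to the left. By compactness, $u$ is piecewise constant.

We bound the number of jumps of arcs with values in a given face $G$ by induction on $\dim G$. The case of a vertex is trivial. By (10), once $u$ equals $G^+$ it stays there, and the same holds for $G^-$ in reverse time. After removing the corresponding final and initial pieces, we are left with an interval $[t',t'']$ of length $\ell$ on which $u$ avoids $G^\pm$. Integration of (10) over $[t,t'']$ and over $[t',t]$ gives

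$$V(s(t),G^+)+V(s(t),G^-)\ge c\,\ell\qquad(t'\le t\le t''),$$

with $c>0$ independent of the arc.

The functions $V(s(\cdot),v)$ have a common Lipschitz constant. So every vertex $v$ used on $[t,t+\varepsilon\ell]$ satisfies $V(s(t),v)\le C\varepsilon\ell$. For a fixed small $\varepsilon$, (11) shows that these vertices lie in a proper face of $G$. We cover $[t',t'']$ by $\lceil1/\varepsilon\rceil$ such intervals and apply the induction hypothesis.

(b) Let $G$ be the smallest face containing the two control values. By (11),

$$V(s_i(t'),G^+)\le C|s_1(t')-s_2(t')|,\qquad i=1,2.$$

One of the two values differs from $G^+$. Along that arc $V(s_i,G^+)$ decreases at a rate bounded away from zero, and it remains nonnegative. This gives the bound at $t'$. The bound at $t''$ follows in the same way from $G^-$. Q.E.D.

Call $\tau$ *critical* if $\dim F_\tau\ge1$. Let (B) hold. Near any $\tau$ the pair $(\hat\sigma,\hat u)$ is an $\eta_0$-arc at $\tau$. By Proposition 2.1(a) and (9), $F_t=\{F_\tau^+\}$ just after $\tau$ and $F_t=\{F_\tau^-\}$ just before $\tau$. Hence there are finitely many critical times.

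### 2.2 Itineraries and their quadratic forms

In this subsection (B) is assumed. Let $v_0,\dots,v_N$, with $N\ge0$, be a path along directed edges of $F_\tau$, possibly with repeated vertices. It is *realizable* if for every $\eta>0$ there are $s_1,\dots,s_N\in\mathbb R^m$ and $d_1,\dots,d_{N-1}>0$ with

$$v_{j-1},v_j\in\operatorname*{Argmin}_{F_\tau}\langle s_j,\cdot\rangle,\qquad|s_{j+1}-s_j-d_jD(\tau,v_j)|\le\eta d_j.\tag{12}$$

For fixed $\eta$, and with the maximum norm, this is a system of linear inequalities. It is solvable whenever the control of an $\eta$-arc runs through the path.

A path is *complete* if $v_0=F_\tau^-$ and $v_N=F_\tau^+$. The first requirement is dropped if $\tau=0$, and the second if $\tau=T$.

**Lemma 2.2** *(a) For each realizable path and each $\eta>0$ there is an $\eta$-arc whose control runs through the path and which has the following properties. The minimizing face is an edge at the jump times and a vertex at all other times, and $\dot s=D(\tau,u)$ near the jump times. If $v_N=F_\tau^+$, the arc extends to $+\infty$ with $\dot s=D(\tau,v_N)$ and with $v_N$ as the only minimizer. The analogous extension to $-\infty$ exists if $v_0=F_\tau^-$.*

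*(b) There are finitely many realizable paths, and each is a part of a complete realizable path.*

**Proof.** Let $O(v)$ be the open convex cone of vectors $s$ for which $v$ is the only minimizer on $F_\tau$.

(a) For $N=0$, take a short segment in $O(v_0)$. Otherwise solve (12) with $\eta/2$. After an arbitrarily small change of $s_j$, its minimizing face is exactly $[v_{j-1},v_j]$. Take a short segment arriving at $s_j$ with velocity $D(\tau,v_{j-1})$, and a short segment leaving $s_j$ with velocity $D(\tau,v_j)$. Since $\kappa(v_{j-1},v_j)>0$, they lie in $O(v_{j-1})$ and $O(v_j)$ respectively, except for the point $s_j$. Join consecutive short segments by straight segments in $O(v_j)$, so that the time from $s_j$ to $s_{j+1}$ is $d_j$. If the short segments are short enough, this is an $\eta$-arc. The extensions exist by the definitions of sink and source.

(b) By (a) and Proposition 2.1, we have $N\le K$. Take an arc as in (a), with $\eta\le\eta_0$. If $v_N\ne F_\tau^+$, continue it along a ray whose velocity is within $\eta$ of $D(\tau,v_N)$. By (10) the ray leaves $O(v_N)$. For almost every velocity it does so at a point whose minimizing face is an edge $[v_N,v']$. By Proposition 2.1(a), this edge is directed towards $v'$. Enter $O(v')$ with velocity $D(\tau,v')$ and repeat. After at most $K$ steps we reach $F_\tau^+$.

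We proceed similarly in reverse time. One of the finitely many resulting paths occurs for a sequence $\eta\to0$, and that path is realizable. Q.E.D.

An *itinerary* $\gamma$ is a choice of one complete realizable path at each critical time. If completeness is not required, we speak of a *partial itinerary*.

List all edges $v\to v'$ of $\gamma$ in their natural order, $j=1,\dots,N_\gamma$. To the $j$-th edge attach its critical time $\tau_j$, the vector $e_j=v-v'$, and the number $\kappa_j=\kappa_{\tau_j}(v,v')>0$. For $\vartheta\in\mathbb R^{N_\gamma}$ consider the linear system with jumps

$$\delta\dot w=\hat X_w(t)\,\delta w,\qquad\delta w^{j+}-\delta w^{j-}=\vartheta_j\hat X_u(\tau_j)e_j.\tag{13}$$

It describes the effect of delaying the $j$-th switching by $\vartheta_j$. Jumps at the same time are performed one after another. The value $\delta w(0)$ precedes all jumps, and $\delta w(T)$ follows all jumps. Put $\delta w^j=(\delta w^{j-}+\delta w^{j+})/2$ and

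$$R_j:=\kappa_j\vartheta_j+\langle\hat\sigma_w(\tau_j)\delta w^j,e_j\rangle.\tag{14}$$

By skew-symmetry, $\delta w^j$ may be replaced in (14) by either of $\delta w^{j\pm}$.

The $x$-part of (13), with $\delta x(0)=0$, determines $\delta x$ as a linear function of $\vartheta$. Define a matrix $A_\gamma$ and a symmetric matrix $M_\gamma$ by $A_\gamma\vartheta=\hat\psi_x\delta x(T)$ and

$$\langle M_\gamma\vartheta,\vartheta\rangle=\sum_j\Big[\kappa_j\vartheta_j^2+2\vartheta_j\langle\hat H_{ux}(\tau_j)\delta x^j,e_j\rangle\Big]+\int_0^T\langle\hat H_{xx}\delta x,\delta x\rangle\,dt+\langle\hat l_{xx}\delta x(T),\delta x(T)\rangle.\tag{15}$$

This is the usual quadratic form of a bang-bang control [10], written for a control in which some arcs have length zero.

**Lemma 2.3** *If $\delta w$ satisfies (13), $\delta x(0)=0$ and $\delta p(T)=\hat l_{xx}\delta x(T)+\hat\psi_x^\top\delta\lambda$, then $R=M_\gamma\vartheta+A_\gamma^\top\delta\lambda$.*

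**Proof.** Let $\delta\bar x$ correspond to another vector $\bar\vartheta$. Between jumps, $\langle\delta p,\delta\bar x\rangle$ has derivative $-\langle\hat H_{xx}\delta x,\delta\bar x\rangle$. Its $j$-th jump is

$$\bar\vartheta_j\langle\delta p^j,\hat Be_j\rangle-\vartheta_j\langle\hat H_{ux}\delta\bar x^j,e_j\rangle.$$

Its initial value is zero, and its final value is $\langle\hat l_{xx}\delta x(T),\delta\bar x(T)\rangle+\langle\delta\lambda,A_\gamma\bar\vartheta\rangle$. Sum the increments and use $\hat\sigma_w\delta w=\hat H_{ux}\delta x+\hat B^\top\delta p$. This gives $\langle R,\bar\vartheta\rangle=\langle M_\gamma\vartheta,\bar\vartheta\rangle+\langle\delta\lambda,A_\gamma\bar\vartheta\rangle$. Q.E.D.

## 3 Strong bi-metric regularity of the optimality mapping

**Condition (C1).** For every itinerary $\gamma$, the rows of $A_\gamma$ are linearly independent.

**Condition (C2).** For every itinerary $\gamma$, the matrix $M_\gamma$ is positive definite on $\ker PA_\gamma$.

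For a free end state, (C1) is void and (C2) says that every $M_\gamma$ is positive definite.

**Theorem 3.1** *Let Assumption (A) hold, and let $\hat y$ solve (5)–(8) with $z=0$. The following statements are equivalent.*

*(i) The control $\hat u$ is a local minimizer, and $\mathcal F$ is Sbi-MR at $\hat y$.*

*(ii) The control $\hat u$ is a local minimizer, and the property in Definition 1.1 holds for canonical disturbances.*

*(iii) Conditions (B), (C1) and (C2) hold.*

*If these statements hold and $\|z\|_*$ is small enough, then the control $u(z)$ is piecewise constant with vertex values, and its number of jumps is bounded independently of $z$. If in addition $z$ is canonical, then $u(z)$ is a local minimizer of $\mathcal P(\mu,\rho)$.*

The implication (i) ⇒ (ii) is trivial. In this section we assume (iii) and prove (i).

The main difficulty is to show that a nonsmooth shooting map has degree one. To overcome it, we let the control vary only near the critical times. For small $\delta>0$, the *windows* are the disjoint intervals $[\tau-\delta,\tau+\delta]\cap[0,T]$ with $\tau$ critical. The *frozen system* consists of (5), of (6) on the windows, and of $u=\hat u$ elsewhere. It includes no boundary conditions. We write $s=\sigma(\cdot,w)+\rho$.

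**Proposition 3.1** *There are $r_0,C>0$ such that, whenever $\delta$, $\|z\|_*$ and $|w_T-\hat w(T)|$ are less than $r_0$, the frozen system has exactly one solution with $w(T)=w_T$. Its control takes vertex values and has at most $C$ jumps. Two such solutions with the same $\delta$ satisfy, for every $t_0\in[0,T]$,*

$$\|w_1-w_2\|_{1,1}+\|u_1-u_2\|_1\le C\big(|w_1(t_0)-w_2(t_0)|+\|z_1-z_2\|\big).\tag{16}$$

**Proof.** A control that equals $\hat u$ outside the windows is within $C\delta$ of $\hat u$ in $L^1$. Grönwall's inequality therefore gives the a priori bound $\|w-\hat w\|_\infty\le Cr_0$. The frozen system is a differential inclusion whose right-hand side is measurable in $t$, upper semicontinuous in $w$, and has compact convex values. Hence a solution exists [8].

In the window of $\tau$ we have $|s-\hat\sigma(\tau)|\le Cr_0$ and $|\dot s-D(\tau,u)|\le Cr_0$. For small $r_0$ it follows that $F(s(t))\subset F_\tau$ and that $(s,u)$ is a $Cr_0$-arc at $\tau$. Proposition 2.1(a) bounds the number of jumps.

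Given two solutions, divide $[0,T]$ at $t_0$, at the ends of the windows, and at all jumps. The number of subintervals is bounded independently of $\delta$. Let $I$ be one of them, and let $t'$ be its end closer to $t_0$. Either $u_1=u_2$ on $I$, or Proposition 2.1(b) applies. In both cases

$$\int_I|u_1-u_2|\,dt\le C\big(|w_1(t')-w_2(t')|+\|z_1-z_2\|\big).$$

By Grönwall's inequality, a bound of the same form holds for $w_1-w_2$ in $W^{1,1}(I)$ and in $C(I)$. Proceeding from $t_0$ in both directions, we obtain (16). Uniqueness follows. Q.E.D.

Call $z$ *smooth* if $\xi,\pi$ are continuous and $\rho\in C^1$. By mollification, the smooth disturbances are $\|\cdot\|$-dense in every open $\|\cdot\|_*$-ball centered at zero.

Call a frozen solution *simple* if $F(s(t))$ has dimension at most one in the windows and is a vertex at their ends. For a partial itinerary $\gamma$, the equations (13) and $R=0$ can be solved backwards from any $\delta w(T)$, because $\kappa_j>0$. Denote the resulting linear map $\delta w(T)\mapsto\delta w(0)$ by $\Pi_\gamma$.

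**Proposition 3.2** *Let $z$ be smooth, and consider data in the range of Proposition 3.1.*

*(a) For almost every $(w_T,\rho_0)\in\mathbb R^{2n}\times\mathbb R^m$, the frozen solution with $\rho+\rho_0$ in place of $\rho$ is simple.*

*(b) Given $\varepsilon>0$, the number $r_0$ can be chosen so that the following holds. Every simple solution follows a partial itinerary $\gamma$, the map $w_T\mapsto w(0)$ is $C^1$ near its terminal value, and the derivative there is within $\varepsilon$ of $\Pi_\gamma$.*

**Proof.** (a) Consider the set of all triples $(t,w(t),\rho_0)$ along the solutions in question. By (16) and the boundedness of $\dot w$, the map $(t,w(t),\rho_0)\mapsto(w_T,\rho_0)$ is well defined and Lipschitz on this set.

A solution that is not simple passes through a triple of one of two kinds. Either $\sigma(t,w)+\rho(t)+\rho_0$ is orthogonal to a two-dimensional face, or $t$ is the end of a window and this vector is orthogonal to an edge. Such triples lie in finitely many $C^1$ manifolds of dimension $2n+m-1$. Their Lipschitz image is a null set in $\mathbb R^{2n+m}$.

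(b) By Proposition 2.1(a), the control runs in each window through a directed path with at most $K$ edges. This path satisfies (12) with $\eta=Cr_0$. There are finitely many paths of that length, so for small $r_0$ it is realizable.

Near the $j$-th jump time, the function $\langle s,e_j\rangle$ is $C^1$ by skew-symmetry, with derivative $\kappa_j+O(r_0)>0$. Apply the implicit function theorem to the equations $\langle s(t_j),e_j\rangle=0$, starting with the last one. The jump times and $w(0)$ become $C^1$ functions of $w_T$. The resulting trajectories solve the frozen system, since away from the jumps the minimizing vertex is unique, and near each jump the minimizing face is contained in the corresponding edge.

Differentiation gives (13) and $R=0$, with coefficients evaluated along the given solution. As $r_0\to0$, the jump times tend to $\tau_j$, $w\to\hat w$ uniformly, and $u\to\hat u$ in $L^1$. So the coefficients at the jumps and the transition matrices between them converge to those defining $\Pi_\gamma$. The number of factors is bounded, and the claim follows. Q.E.D.

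The next lemma is a Lipschitz version of an argument of Ball [2].

**Lemma 3.1** *Let $E,E'\subset\mathbb R^n$ be open balls, and let $\Phi:\bar E\to\mathbb R^n$ be Lipschitz, with $\det\Phi'>0$ and $|(\Phi')^{-1}|\le C_1$ almost everywhere. Suppose that $\Phi(\partial E)\cap E'=\emptyset$ and that $\Phi$ has degree one over $E'$. Then $\Phi:\Phi^{-1}(E')\to E'$ is a bijection, and its inverse is Lipschitz with constant $C_1$.*

**Proof.** The map is onto $E'$ because the degree is nonzero. By the degree formula for Lipschitz maps, almost every $x\in E'$ has exactly one preimage $\Gamma(x)$. Let $e$ be a unit vector and $\Theta\in C_c^\infty(E';\mathbb R^n)$. The area formula and the Piola identity give

$$\int_{E'}\langle e,\Gamma\rangle\operatorname{div}\Theta\,dx=\int_E\langle e,q\rangle\,(\operatorname{div}\Theta)(\Phi)\det\Phi'\,dq=-\int_E\langle e,(\Phi')^{-1}\Theta(\Phi)\rangle\det\Phi'\,dq.$$

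The last term is at most $C_1\|\Theta\|_1$ in absolute value. So $\Gamma$ has a $C_1$-Lipschitz representative. Since $\det\Phi'>0$ almost everywhere, preimages of null sets are null. Thus $\Gamma(\Phi(q))=q$ almost everywhere on the open set $\Phi^{-1}(E')$, and by continuity everywhere on it. Q.E.D.

**Proof of (iii) ⇒ (i).** By (C2) and the finiteness of the set of itineraries, there is $c_*>0$ such that all matrices

$$M^*_\gamma:=M_\gamma+c_*A_\gamma^\top PA_\gamma$$

are positive definite. This remains true for partial itineraries. Indeed, by Lemma 2.2(b) their matrices are principal submatrices of those of itineraries.

*Step 1: the boundary value problem with a given multiplier.* For $\zeta\in\mathbb R^k$ near $\hat\lambda$, consider the frozen system with

$$x(T)=q,\qquad p(T)=\nabla_xl\big(q,\zeta+c_*P\psi(q)\big)+\nu,\tag{17}$$

where $\nabla_x$ acts on the first argument of $l$. Put $\Phi(q)=x(0)$. We let $q$ range over the closure of the ball $E$ with center $\hat x(T)$ and radius $r$, and we take $|\zeta-\hat\lambda|<\delta$ and $\|z\|_*<\delta$. First $r$, and then $\delta<r$, will be fixed sufficiently small.

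Let $S_\gamma\delta q$ be the $x$-component of

$$\Pi_\gamma\big(\delta q,\ (\hat l_{xx}+c_*\hat\psi_x^\top P\hat\psi_x)\delta q\big).$$

If $S_\gamma\delta q=0$, Lemma 2.3 gives $M_\gamma^*\vartheta=0$. Then $\vartheta=0$, and hence $\delta q=0$. The same argument applies if all $\kappa_j$ are replaced by $\kappa_j/h$ with $0<h\le1$. As $h\to0$ the jumps disappear, and $S_\gamma$ tends to a transition matrix of $\delta\dot x=\hat f_x\delta x$. Therefore $\det S_\gamma>0$.

By Proposition 3.2(b), for small $r$ we have $\det\Phi'>0$ and $|(\Phi')^{-1}|\le C_1$ at all simple solutions with smooth $z$. The constant $C_1$ does not depend on $r$ or $\delta$.

Let $\Phi^0(q)$ be the initial value of the solution of $\dot x=f(t,x,\hat u)$, $x(T)=q$. This map is an orientation-preserving diffeomorphism onto its image, and $|\Phi^0-x^0|\ge2cr$ on $\partial E$ for some $c>0$. Because the control is frozen outside the windows,

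$$|\Phi-\Phi^0|\le C\delta\quad\text{on }\bar E.$$

For small $\delta/r$, the map $\Phi$ therefore has degree one over the ball $E'$ with center $x^0$ and radius $cr$.

Let $z$ be smooth. By Proposition 3.2(a) and Fubini's theorem, after arbitrarily small constant shifts of $\nu$ and $\rho$, almost every $q$ gives a simple solution. Lemma 3.1 then yields

$$|q-q'|\le C_1|\Phi(q)-\Phi(q')|\quad\text{whenever }\Phi(q),\Phi(q')\in E'.\tag{18}$$

By density and (16), inequality (18) holds for all the disturbances considered.

Consequently, for small $\delta/r$, there is exactly one frozen solution that satisfies (17) with $q\in E$ and has $x(0)=x^0+\chi$. By (16) and (18), it is Lipschitz in $(\zeta,z)$, with the norm $\|\cdot\|$ for $z$. For $(\zeta,z)=(\hat\lambda,0)$ it equals $(\hat w,\hat u)$. Denote its value of $\psi(x(T))$ by $\Psi_z(\zeta)$.

*Step 2: the multiplier.* Outside the windows we have

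$$\langle\hat\sigma(t),v-\hat u(t)\rangle\ge c_\delta|v-\hat u(t)|\quad\text{for all }v\in U,\tag{19}$$

with some $c_\delta>0$. Restrict the data to $|\zeta-\hat\lambda|\le\varepsilon$ and $\|z\|_*<\varepsilon$, where $\varepsilon$ is small compared with $\delta$ and $c_\delta$. By (19), the solution of Step 1 then satisfies (6) on all of $[0,T]$. If it is simple, its paths are complete.

Let $z$ be smooth and let the solution be simple. Then $\Psi_z$ is differentiable at $\zeta$, by the implicit function theorem. With $\Pi_\gamma$ in place of the actual derivative, Lemma 2.3 turns the linearized problem into

$$M^*_\gamma\vartheta+A_\gamma^\top\delta\zeta=0,\qquad\delta\Psi=A_\gamma\vartheta.$$

So $\Psi_z'(\zeta)$ is as close as we wish to $-A_\gamma(M_\gamma^*)^{-1}A_\gamma^\top$, provided that $r$ was chosen small. This matrix is negative definite by (C1).

For fixed $\zeta$, the map $(w_T,\rho_0)\mapsto(\chi,\nu,\rho_0)$ defined by the boundary conditions is Lipschitz. It takes the exceptional set of Proposition 3.2(a) to a null set. By Fubini's theorem there is a $\|\cdot\|$-dense set of smooth $z$ for which almost every $\zeta$ gives a simple solution. For these $z$, and then by continuity for all $z$,

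$$\langle\Psi_z(\zeta)-\Psi_z(\zeta'),\zeta-\zeta'\rangle\le-c'|\zeta-\zeta'|^2$$

with a fixed $c'>0$.

The variational inequality for the strongly monotone map $\mu-\Psi_z$ on $\Lambda\cap\{|\zeta-\hat\lambda|\le\varepsilon\}$ thus has a unique solution $\zeta(z)$. It is Lipschitz in $z$, and $\zeta(0)=\hat\lambda$. For small $z$ it lies inside the ball, so that

$$\Psi_z(\zeta)-\mu\in N_\Lambda(\zeta).\tag{20}$$

Near $\hat\lambda$, each of (8) and (20) implies $P\psi(x(T))=P\mu$. Hence $\lambda=\zeta+c_*P\mu$ gives a solution of (5)–(8), and this solution is Lipschitz in $z$.

Conversely, for small $z$, every solution of (5)–(8) close enough to $\hat y$ is a frozen solution by (19). It satisfies (17) and (20) with $\zeta=\lambda-c_*P\mu$, so it is the solution just constructed. This proves Sbi-MR. The statement about the jumps follows from Proposition 3.1.

*Step 3: optimality.* Put

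$$\mathcal L(u)=J(u)+\langle\hat\lambda,\psi(x(T))\rangle+\tfrac12c_*|P\psi(x(T))|^2.$$

The controls that equal $\hat u$ outside the windows form a weakly compact subset of $L^1$. By (4), $\mathcal L$ is weakly sequentially continuous on this set, so it has a minimizer there. By the Pontryagin principle, the minimizer solves the problem of Step 1 with $(\zeta,z)=(\hat\lambda,0)$. Its end state lies in $E$, since $\delta/r$ is small. So the minimizer is $\hat u$.

Now let $u$ be any control close to $\hat u$ in $L^1$. Let $u'$ equal $u$ on the windows and $\hat u$ elsewhere. On the segment $[u',u]$, the gradient of $\mathcal L$ is uniformly close to $\hat\sigma$. By (19),

$$\mathcal L(u)\ge\mathcal L(u')\ge\mathcal L(\hat u)=J(\hat u).$$

If $u$ also satisfies (3) and is close enough to $\hat u$, then $J(u)\ge\mathcal L(u)$. Q.E.D.

## 4 Necessity of the conditions

In this section we assume the property in Definition 1.1 for canonical disturbances. Optimality of $\hat u$ is used only for (C2).

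The method is to prescribe the control and its switching function, and then to read off the disturbance. An *$\varepsilon$-pair* is a pair $(s,u)$ on $[0,T]$, with $s$ Lipschitz, such that

$$u(t)\in F(s(t))\ \text{a.e.},\qquad\|u-\hat u\|_1\le\varepsilon,\qquad\|s-\hat\sigma\|_\infty\le\varepsilon,\qquad\|\dot s-D(\cdot,u)\|_\infty\le\varepsilon.$$

Let $\lambda\in\Lambda$ with $|\lambda-\hat\lambda|\le\varepsilon$. Let $w$ solve the undisturbed equations (5) and (7) for $(u,\lambda)$, and put $\sigma_{u,\lambda}=\sigma(\cdot,w)$. Then $(x,u,p,\lambda)$ solves (5)–(8) for the canonical disturbance

$$\rho=s-\sigma_{u,\lambda},\qquad\mu=\psi(x(T)).\tag{21}$$

We have $\|w-\hat w\|_{1,1}\le C\varepsilon$ and $|\dot\sigma_{u,\lambda}-D(t,u)|\le C\varepsilon$. Hence $\|z\|_*\le C\varepsilon$, and for small $\varepsilon$ this solution is $y(z)$.

Take two $\varepsilon$-pairs, both with $\lambda=\hat\lambda$. Integration by parts and Grönwall's inequality give $\|w_1-w_2\|_\infty\le C\max_t|\int_0^t(u_1-u_2)|$. The Lipschitz property of $y(\cdot)$ therefore implies, for small $\varepsilon$,

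$$\|u_1-u_2\|_1\le C\Big(\|s_1-s_2\|_\infty+\max_t\Big|\int_0^t(u_1-u_2)\Big|\Big).\tag{22}$$

**Lemma 4.1** *For every $\varepsilon$-pair with $\varepsilon$ small enough, $F(s(t))$ is a vertex for almost all $t$. The control $\hat u$ is piecewise constant with vertex values.*

**Proof.** Suppose that an edge $[v,v']$ lies in $F(s(t))$ on a set of positive measure. On that set put

$$u_1=(1-h)u+h\,\frac{v+v'}2,\qquad u_2=u_1+h\,\frac{v-v'}2\operatorname{sign}\sin(jt),$$

and elsewhere put $u_1=u_2=u$. For a small fixed $h>0$, both $(s,u_1)$ and $(s,u_2)$ are $2\varepsilon$-pairs. As $j\to\infty$, the right side of (22) tends to zero, while the left side is a positive constant. This contradiction proves the first claim. In particular, $\hat u$ takes vertex values.

Next, compose $(\hat\sigma,\hat u)$ with the maps $t\mapsto(1-h)t$ and $t\mapsto(1-h)t+hT$. For small $h$ this gives two $\varepsilon$-pairs, for which the right side of (22) is $O(h)$. Thus

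$$\int_0^{T-hT}|\hat u(t+hT)-\hat u(t)|\,dt\le Ch.$$

So $\hat u$ has bounded variation. Since it takes finitely many values, it is piecewise constant. Q.E.D.

We can now *insert* an arc into the reference solution. Fix $\tau\in[0,T]$ and put $v^\pm=\hat u(\tau\pm)$. Let $(S,v)$ be an $\eta$-arc at $\tau$, defined on $\mathbb R$, such that $v=v^\pm$ and $\dot S=D(\tau,v^\pm)$ for large $\pm t$. If $\tau=0$ or $\tau=T$, only the half-line $t\ge0$ or $t\le0$ is used, here and below.

Let $b_h$ be the piecewise linear cut-off function that equals one for $|t-\tau|\le\sqrt h$ and zero for $|t-\tau|\ge2\sqrt h$. Put

$$s^h(t)=\hat\sigma(\tau)+hS\Big(\frac{t-\tau}h\Big),\qquad s=\hat\sigma+b_h(s^h-\hat\sigma).\tag{23}$$

Let $u(t)=v((t-\tau)/h)$ for $|t-\tau|\le\sqrt h$, and let $u=\hat u$ elsewhere.

For small $h$ and $|t-\tau|\le2\sqrt h$, the face $F(s^h(t))$ is the minimizing face of $S((t-\tau)/h)$ in $F_\tau$. Where $0<b_h<1$, the vertex $v^\pm$ is a minimizer for both $s^h$ and $\hat\sigma$, and hence for $s$. In that region $s^h-\hat\sigma=O(h)$ and $\dot s^h-\dot{\hat\sigma}=O(\sqrt h)$. Therefore $(s,u)$ is an $(\eta+O(\sqrt h))$-pair.

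**Proposition 4.1** *Condition (B) holds.*

**Proof.** Fix $\tau$. The one-sided derivatives of $\hat\sigma$ at $\tau$ are $D(\tau,v^\pm)$. Hence $S(t)=tD(\tau,v^\pm)$ and $v(t)=v^\pm$, for $\pm t>0$, define a $0$-arc. Insert it. By Lemma 4.1, $v^\pm$ is the only minimizer of $\pm\langle D(\tau,v^\pm),\cdot\rangle$ on $F_\tau$. This means that $v^+$ is the sink of $F_\tau$ if $\tau<T$, and that $v^-$ is its source if $\tau>0$.

Suppose that (B) fails for a face $G$ of $F_\tau$ and a point $v^*\in G$. Choose $S_0$ whose minimizing face in $F_\tau$ is $G$. The vector $D(\tau,v^*)$ is orthogonal to $G$. So $S(t)=S_0+tD(\tau,v^*)$ and $v=v^*$ form a $0$-arc with minimizing face $G$ on a short interval around zero. Extend it as a $0$-arc in both directions, by the existence theorem for differential inclusions [8].

As long as $V(S(t),v^+)>0$, the control lies in a face that does not contain $v^+$, so its distance from $v^+$ is bounded below. By (10), applied to $F_\tau$, the function $V(S,v^+)$ reaches zero in finite time, and $v=v^+$ from then on. Similarly, $v=v^-$ for large negative $t$. The arc can therefore be inserted. The resulting pairs have the minimizing face $G$ on an interval, contrary to Lemma 4.1. Q.E.D.

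**Lemma 4.2** *If $\hat u$ is a local minimizer, then $u(z)$ is a local minimizer of $\mathcal P(\mu,\rho)$ for every canonical $z$ with $\|z\|_*$ small enough.*

**Proof.** Let $\|z_j\|_*\to0$, and let $u_j\to\hat u$ in $L^1$ be local minimizers of the corresponding problems. We first show that $u_j=u(z_j)$ for large $j$.

Each $u_j$ satisfies the Pontryagin principle with a multiplier $(\lambda_0^j,\lambda^j)\in\mathbb R_+\times\Lambda$ of norm one. Any limit point $(\lambda_0,\lambda)$ is a multiplier for $\hat u$. The multipliers form a convex cone, so $(\hat\lambda+h\lambda)/(1+h\lambda_0)$ is a normal multiplier for every $h>0$. Local uniqueness at $z=0$ gives $\lambda=\lambda_0\hat\lambda$, and so $\lambda_0>0$. Thus $\lambda^j/\lambda_0^j\to\hat\lambda$, and local uniqueness gives $u_j=u(z_j)$. In particular, taking $z_j=0$ shows that $\hat u$ is a strict local minimizer.

Choose a small closed $L^1$-ball around $\hat u$ in which $\hat u$ is the only minimizer. Given $z_j\to0$, let $u_j$ minimize the disturbed problem on this ball. Such a minimizer exists by weak compactness, since $u(z_j)$ is feasible. Comparison with $u(z_j)$ shows that every weak limit point of $(u_j)$ is feasible and has cost at most $J(\hat u)$. So $u_j\rightharpoonup\hat u$.

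Since $\hat u$ takes vertex values, there is a bounded measurable function $e$ with $\langle e(t),v-\hat u(t)\rangle\ge|v-\hat u(t)|$ on $U$. Hence the convergence is strong. For large $j$ the control $u_j$ lies inside the ball, so it is a local minimizer and equals $u(z_j)$. Q.E.D.

**Proof of (ii) ⇒ (iii).** It remains to verify (C1) and (C2) for a given itinerary $\gamma$.

At each critical time, insert an arc given by Lemma 2.2(a). At $\tau=0$ or $\tau=T$, first translate the arc so that it starts or ends at time zero. Choosing first $\eta$ and then $h$ small, we obtain $\varepsilon$-pairs $(s,u)$ with arbitrarily small $\varepsilon$. Their controls follow $\gamma$, with jump times $0<t_1<\dots<t_{N_\gamma}<T$ and $|t_j-\tau_j|\le\varepsilon$. The face $F(s(t))$ is an edge at the times $t_j$ and a vertex at all other times. Moreover,

$$\langle s(t),e_j\rangle=\kappa_j(t-t_j)\quad\text{near }t_j.$$

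Fix such a pair and $\lambda\in\Lambda$ with $|\lambda-\hat\lambda|\le\varepsilon$, and define $\rho$ by (21). By skew-symmetry, $\langle\rho,e_j\rangle$ is $C^1$ near $t_j$. Let $u^\vartheta$ be obtained from $u$ by moving $t_j$ to $t_j+\vartheta_j$, and let $x^\vartheta$ be its trajectory. Put

$$\mathcal J(\vartheta)=J(u^\vartheta)+\int_0^T\langle\rho,u^\vartheta\rangle\,dt,\qquad\Psi(\vartheta)=\psi(x^\vartheta(T)).$$

The adjoint representation of the gradient gives

$$r_j(\vartheta,\lambda'):=\frac\partial{\partial\vartheta_j}\big(\mathcal J+\langle\lambda',\Psi\rangle\big)=\big\langle(\sigma_{u^\vartheta,\lambda'}+\rho)(t_j+\vartheta_j),e_j\big\rangle.$$

The function $r$ is $C^1$, so $\mathcal J$ and $\Psi$ are $C^2$. Also $r(0,\lambda)=0$. Write $\tilde M=r_\vartheta(0,\lambda)$ and $\tilde A=\Psi'(0)$. The derivative of $r$ is given by (13) and (14), with coefficients evaluated along the constructed solution. By Lemma 2.3,

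$$\tilde M\to M_\gamma,\qquad\tilde A\to A_\gamma\qquad\text{as }\varepsilon\to0.$$

Choose smooth functions $b_j$ with values in $[0,1]$ and disjoint supports, such that $b_j=1$ near $t_j$. Put

$$\rho'=\rho-\sum_jr_j(\vartheta,\lambda')\,b_j\,e_j/|e_j|^2.$$

For $(\vartheta,\lambda')$ near $(0,\lambda)$, the function $s'=\sigma_{u^\vartheta,\lambda'}+\rho'$ is uniformly close to $s$. In a fixed neighborhood of $t_j$, the function $\langle s',e_j\rangle$ has derivative close to $\kappa_j$, again by skew-symmetry, and it vanishes at $t_j+\vartheta_j$. Therefore $u^\vartheta(t)\in F(s'(t))$ on $[0,T]$. Furthermore, $\rho'\to\rho$ in $W^{1,\infty}$ as $(\vartheta,\lambda')\to(0,\lambda)$, and

$$\|\rho'-\rho\|_\infty\le C|r(\vartheta,\lambda')|,\qquad\|u^\vartheta-u\|_1=\sum_j|\vartheta_j||e_j|,$$

with $C$ independent of $\varepsilon$. We apply the Lipschitz property of $y(\cdot)$ in two ways.

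First, choose $\lambda$ with $\lambda_i>0$ for all $i>k_0$. Keep $\vartheta=0$ and $\mu=\Psi(0)$, and let $\lambda'=\lambda+\delta\lambda$ vary. We obtain $|\delta\lambda|\le C|\tilde A^\top\delta\lambda|$. Letting $\varepsilon\to0$ proves (C1).

Second, choose $\lambda=\hat\lambda$. For the indices kept by $P$, put $\mu_i=\Psi_i(\vartheta)$. For the others, put $\mu_i=\Psi_i(0)+\varepsilon$, which makes those constraints inactive. Let $\lambda'=\hat\lambda+P\delta\lambda$. Then (8) holds for all small $(\vartheta,\delta\lambda)$. Linearizing the Lipschitz estimate and letting $\varepsilon\to0$ gives

$$|\vartheta|\le C\big(|M_\gamma\vartheta+A_\gamma^\top P\delta\lambda|+|PA_\gamma\vartheta|\big)\quad\text{for all }\vartheta,\delta\lambda.\tag{24}$$

By Lemma 4.2, $\vartheta=0$ is a local minimizer of $\mathcal J$ subject to $P\Psi(\vartheta)=P\Psi(0)$. By (C1), these constraints are regular for small $\varepsilon$. So $\tilde M$ is positive semidefinite on $\ker P\tilde A$. The kernels converge to $\ker PA_\gamma$, so $M_\gamma$ is positive semidefinite on that space.

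Finally, let $\vartheta\in\ker PA_\gamma$ and $\langle M_\gamma\vartheta,\vartheta\rangle=0$. Then $M_\gamma\vartheta$ is orthogonal to $\ker PA_\gamma$, so it equals $-A_\gamma^\top P\delta\lambda$ for some $\delta\lambda$. By (24), $\vartheta=0$. This proves (C2). The last statement of Theorem 3.1 is Lemma 4.2. Q.E.D.

**Remark 4.1** The proof shows that (B) and (C1) are necessary for Sbi-MR at any normal extremal, optimal or not. It also shows that, under Sbi-MR, every itinerary is followed by $u(z)$ for some arbitrarily small canonical $z$.

## 5 Perturbations of the data and an example

Stability with respect to the data follows by a standard contraction argument (cf. [9, Theorem 2.2]). The norms of the data below are taken on a fixed compact neighborhood of the graph of $\hat x$.

**Corollary 5.1** *Let (A), (B), (C1) and (C2) hold. There is a neighborhood of $\hat y$ in which every problem (1)–(4) with the same $U$, $T$, $x^0$ and sufficiently $C^2$-close data has exactly one solution of its optimality system. This solution is Lipschitz with respect to the $C^1$-norm of the data. Its control is a local minimizer, takes vertex values, and has a uniformly bounded number of jumps.*

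**Proof.** Let the data be $\varepsilon$-close in $C^2$. Write the perturbed system as $Z(y)\in\mathcal F(y)$, where $Z$ collects the differences between the two systems. Consider the complete set of all $y$ with $d(y,\hat y)\le\beta$ and $\|\dot w\|_\infty\le C_0$. Here $\beta$ is small, and $C_0$ exceeds by one a bound for $|X|$ near $\hat w$. On this set,

$$\|Z(y)\|_*\le C\varepsilon,\qquad\|Z(y)-Z(y')\|\le C\varepsilon\,d(y,y').$$

For small $\varepsilon$, the map $y\mapsto y(Z(y))$ is a contraction of the set into itself. Every solution within distance $\beta$ of $\hat y$ belongs to the set, which gives existence and uniqueness. In the norm $\|\cdot\|$, the value $Z(y)$ is Lipschitz with respect to the $C^1$-norm of the data, and hence so is the fixed point.

The structure of the control is given by Theorem 3.1. The proof of Lemma 4.2 uses only existence, local uniqueness and convergence of the disturbed solutions, together with convergence of the data. It therefore gives local optimality here as well. Q.E.D.

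**Example.** Let $U=[0,1]^3$, $\mathbf 1=(1,1,1)$, $0\le\omega<2$, and $Wv=\omega(v_2-v_3,\ v_3-v_1,\ v_1-v_2)$. Consider the problem

$$\min\int_0^2\big\langle(1-t)\mathbf 1+\tfrac12Wx,\,u\big\rangle\,dt,\qquad\dot x=u,\quad x(0)=0,\quad u(t)\in U,$$

either with free end state or with $x(2)=\mathbf 1$.

In both cases, the control that jumps from $0$ to $\mathbf 1$ at $t=1$ is an extremal with $\hat p=0$. Its switching function $\hat\sigma=(1-t)\mathbf 1$ does not depend on $\omega$. The only critical time is $\tau=1$, and

$$F_\tau=U,\qquad D(\tau,v)=-\mathbf 1+Wv,\qquad\langle M_\gamma\vartheta,\vartheta\rangle=\sum_j\kappa_j\vartheta_j^2+\sum_{i<j}\vartheta_i\vartheta_j\langle We_i,e_j\rangle.$$

With fixed end state, $A_\gamma\vartheta=\sum_j\vartheta_je_j$.

*Condition (B).* The components of $D$ sum to $-3$. On the face $v_3=0$ we have $D_2<0$, and on the face $v_3=1$ we have $D_1<0$. The other two-dimensional faces are obtained by cyclic symmetry. Along an edge, the relevant component of $D$ is $-1$ or $-1\pm\omega$. So (B) holds if and only if $\omega\ne1$.

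*The case $\omega<1$.* All components of $D$ are negative on $U$. The itineraries are the six orders in which the three controls can switch, and their forms are

$$|\vartheta|^2\pm\omega(\vartheta_2-\vartheta_1)(\vartheta_2-\vartheta_3).$$

Both signs occur. The quadratic form $(\vartheta_2-\vartheta_1)(\vartheta_2-\vartheta_3)$ has eigenvalues $0$, $-1/2$ and $3/2$. Hence all six forms are positive definite exactly when $\omega<2/3$. All matrices $A_\gamma$ are invertible.

*The case $1<\omega<2$.* The directed graph contains the cycle

$$100\to110\to010\to011\to001\to101\to100.$$

No realizable path contains $110\to010\to011\to001$. Indeed, let $d$ and $d'$ be the times spent at $010$ and $011$. The first two components of (12) give

$$(1-\eta)d'\le(\omega-1+\eta)d,\qquad(1-\eta)d\le(\omega-1+\eta)d',$$

which is impossible for small $\eta$. Up to cyclic symmetry, the only candidates for itineraries are therefore

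$$000\to100\to110\to111\qquad\text{and}\qquad000\to100\to110\to010\to011\to111.$$

For the first, $A_\gamma$ is invertible. The second satisfies (12) with $\eta=0$ and $(d_1,\dots,d_4)=(\omega-1,1,1,\omega-1)$. It has

$$(\kappa_1,\dots,\kappa_5)=(1,\ 1+\omega,\ \omega-1,\ 1+\omega,\ 1).$$

Its form takes the value $\omega-2<0$ at $\vartheta=(0,1,2,1,0)$. Its matrix $A_\gamma$ is onto. On $\ker A_\gamma$ we have $\vartheta_2=\vartheta_4=0$, and the form reduces to $\vartheta_1^2+(\omega-1)\vartheta_3^2+\vartheta_5^2$, which is positive definite.

By Theorem 3.1, for $0\le\omega<2$ the extremal is a local minimizer at which $\mathcal F$ is Sbi-MR

- with free end state, if and only if $\omega<2/3$;
- with fixed end state, if and only if $\omega\ne1$.

For fixed end state and $1<\omega<2$, Remark 4.1 and Lemma 4.2 give arbitrarily small disturbances whose locally optimal controls have five jumps, three of them in the same component. Thus Lipschitz stability does not require the switching structure to be preserved.
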